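# Balanced Contexts: When the Conditioning Penalty Controls Terminal Error in Mixed-Type Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiding columns from the endpoint predictors of a tabular flow raises their optimal risk by a conditioning penalty. Wasserstein bounds in terms of this risk stop the flow early, and they degenerate as the stopping time tends to one. We determine exactly when the penalty controls the error of the completed flow. The condition is that a numerical column sees another numerical column only if the two have the same context. The contexts of categorical columns are irrelevant. Under this condition, the terminal error is bounded by a power of the penalty, with no smoothness assumption on the data. Under every other mask, an arbitrarily small penalty can accompany a constant error, and the generated law may have no limit. A second classification identifies the masks under which trajectories converge on every finite numerical table.

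## 1 Introduction

Generative models for tables must decide which columns may inform the prediction of each other column. Variational flow matching permits any such choice, because its objective is a sum of column-wise losses (Eijkelboom et al. 2024).

Cha et al. (2026) study this choice in their analysis of the FUSE architecture. Their Proposition 1 computes the excess risk caused by a restricted context. Their Theorem 1 converts excess risk into a Wasserstein bound for the flow stopped at a time $T<1$. That bound contains the factor $(1-T)^{-1}$ and the exponential of a Lipschitz constant that can diverge as $T\to1$.

These results leave a question open. If hiding some columns costs almost no risk, does the optimal restricted flow generate almost the right distribution when it is run to the end? We show that the answer depends on both the mask and the column types.

We make three contributions.

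1. We identify a class of *balanced* masks for which continuing past any stopping time increases the error by at most a constant factor, up to a nearly linear truncation term. For these masks the penalty controls the terminal error.
2. We prove that no other mask admits such control. Rare rows can steer a fixed fraction of the samples across a fixed distance at arbitrarily small penalty.
3. We prove that trajectories converge on every finite numerical table exactly for the *ordered* masks. Under any other mask, they can fail to converge with probability arbitrarily close to one.

## 2 Restricted Flow Matching for Mixed-Type Data

### 2.1 The Restricted Bayes Flow

A *schema* has $n$ columns. A numerical column takes values in $[-R,R]$, where $R\ge1$ is fixed. A categorical column has a fixed number of categories, at least two, and is one-hot encoded. A row $a=(a_1,\dots,a_n)$ lies in $\mathbb R^D$, and $p$ denotes a distribution of rows. A *finite table* is a finitely supported $p$.

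A *mask* gives each column $i$ a context $N(i)\subseteq\{1,\dots,n\}$ containing $i$. We say that $i$ *sees* the columns of $N(i)$. Contexts refer to the whole predictor, rather than to one attention layer.

Let $X_t=(1-t)X_0+tX_1$ have law $p_t$, where $X_0\sim\mathcal N(0,I_D)$ and $X_1\sim p$ are independent. The restricted and unrestricted Bayes predictors are

$$
m_i(t,x)=\mathbb E[X_{1,i}\mid X_{t,N(i)}=x_{N(i)}],\qquad m_i^*(t,x)=\mathbb E[X_{1,i}\mid X_t=x].
$$

The *restricted Bayes flow* starts from a seed $z\sim\mathcal N(0,I_D)$ and solves

$$
\dot x_t=\frac{m(t,x_t)-x_t}{1-t},\qquad x_0=z. \tag{1}
$$

We write $\widehat p_t$ for the law of $x_t$ and define the *terminal error* as

$$
\operatorname{Err}(p)=\limsup_{t\to1}W_2(\widehat p_t,p).
$$

### 2.2 The Conditioning Penalty

We use uniform training times and the variance schedule $\nu_t=1-t^2$ of FUSE. Applied column by column, Proposition 1 of Cha et al. gives the excess risk of $m$ over $m^*$ as

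$$
\Delta(p)=\int_0^1\mathbb E\Big[\sum_{i\ \mathrm{num}}\frac{|m_i^*-m_i|^2}{2\nu_t}+\sum_{k\ \mathrm{cat}}\operatorname{KL}(m_k^*\,\|\,m_k)\Big]dt,
$$

where the predictors are evaluated at $(t,X_t)$.

## 3 Two Classes of Masks

**Balanced Masks.** A mask is *balanced* if $N(j)=N(i)$ whenever $i$ and $j$ are numerical and $j\in N(i)$. Equivalently, the numerical columns split into blocks, and all members of a block see that block together with a common set of categorical columns.

**Ordered Masks.** Draw an arc $j\to i$ when $j\in N(i)$. A mask is *ordered* if columns in the same strongly connected component have the same context.

Neither property implies the other. In the following examples, the first two masks are those compared in the FUSE ablations.

| Mask | Balanced | Ordered |
|---|---|---|
| Joint attention | yes | yes |
| Attention within each type | yes | yes |
| One type sees everything, the other sees its own type | yes | yes |
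| Causal, with at least two numerical columns | no | yes |
| $N(i)=\{j:\lvert j-i\rvert\le1\}$, $n\ge3$, all categorical | yes | no |
| Joint attention minus one arc, $n\ge3$, all numerical | no | no |

## 4 Theoretical Analysis

We first characterize control of the terminal error, then describe how it fails, and finally ask when individual trajectories have an endpoint. Appendix A contains the proofs.

**Terminal Error Bound.** The constants in the first theorem depend only on the schema and $R$.

**Theorem 1.** *For any schema and mask, the following are equivalent.*

*(a) The mask is balanced.*

*(b) There is $C$ such that, for every $p$ and every $T\in[1/2,1)$,*

$$
\sup_{T\le t<1}W_2(\widehat p_t,p)\le C\Big\{W_2(\widehat p_T,p)+(1-T)\sqrt{\log\tfrac1{1-T}}\Big\}.
$$

*(c) There is $C$ such that $\operatorname{Err}(p)\le C\Delta(p)^{1/21}$ for every $p$.*

*(d) $\operatorname{Err}\to0$ along every sequence of finite tables for which $\Delta\to0$.*

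Statement (b) transfers any guarantee for the stopped flow to all later times. The exponent in (c) comes from a simple guarantee of this kind and is not optimized.

The criterion is not monotone in the available information. Take two numerical columns and one categorical column under joint attention. Hiding the categorical column from one numerical predictor destroys the guarantee. Hiding it from both restores the guarantee, although this can only increase the penalty.

**Steering by Rare Rows.** The necessity of balance follows from a stronger statement.

**Proposition 1.** *Suppose the mask is not balanced, and let $\delta>0$.*

*(i) Some finite table has $\Delta(p)\le\delta$ and $\liminf_{t\to1}W_2(\widehat p_t,p)\ge1/20$.*

*(ii) For some $p$ with $\Delta(p)\le\delta$, the laws $\widehat p_t$ have no weak limit as $t\to1$.*

In the construction, two columns first settle on a combination of values that narrowly misses the data. A numerical column that sees both then follows a chain of rare rows, each of which reduces the mismatch slightly. A step of length $d$ uses only about $d^2$ of the squared mismatch. A very small mismatch can therefore pay for a long journey.

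**Existence of Endpoints.** For a finite table, call a point $y$ *consistent* if, for every $i$, some row $a$ nearest to $y$ on the columns $N(i)$ has $a_i=y_i$. This is the local consistency of Kamb and Ganguli (2025), with ties allowed.

**Theorem 2.** *(i) Suppose the mask is ordered, with arbitrary column types. For every finite table and every seed, there is a point $x_*$ with $\|x_t-x_*\|=O(1-t)$. For almost every seed, $x_*$ is consistent.*

*(ii) Suppose all columns are numerical and the mask is not ordered. For every $\delta>0$, there is a finite table for which $x_t$ has no limit with probability greater than $1-\delta$.*

On a numerical schema, a balanced mask is block diagonal, so it runs an unrestricted flow on each block. Masks on such a schema therefore fall into exactly three classes. Block-diagonal masks give almost sure convergence for all bounded data. The remaining ordered masks give it for all finite tables, but not for all bounded data. Every other mask fails on some finite table.

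## 5 Conclusion

The conditioning penalty certifies the completed Bayes flow exactly for balanced masks, which include both FUSE variants. Under other masks, a guarantee based on the penalty requires early stopping.

Our counterexamples are worst-case constructions that act at very small noise levels. We make no claim about their frequency in trained models. The best exponent in Theorem 1(c) remains open, as does the analogue of Theorem 2(ii) for purely categorical schemas.

# Appendix

## A Proofs

After some preliminaries, we prove the results in the order in which they were stated.

### A.1 Preliminaries

**Logarithmic time.** Put $\sigma=(1-t)/t=e^{-\tau}$ and $y=x_t/t$. A prime denotes $d/d\tau$, and $\|\cdot\|_A$ is the Euclidean norm on the columns in $A$. Equation (1) becomes

$$
y'=m-y,\qquad m_i=\int a_i\,w_i(da),\qquad w_i(da)=Z_i^{-1}e^{-\|y-a\|_{N(i)}^2/2\sigma^2}p(da), \tag{2}
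$$

where $Z_i\le1$ normalizes the posterior $w_i$. Let $\mathcal K$ be the product of the intervals $[-R,R]$ and the categorical simplices. Since $m\in\mathcal K$, variation of constants gives

$$
y(\tau)\in\sigma z+\mathcal K. \tag{3}
$$

For $r=1,2$, the $x$-derivatives of $m$ and $m^*$ of order $r$ are posterior cumulants multiplied by $t^r(1-t)^{-2r}$. They are therefore bounded by $C(1-t)^{-2r}$, and the flow at each time $t<1$ is a diffeomorphism. Writing $V_i=\int\|a_i-m_i\|^2dw_i$, we have

$$
\operatorname{div}_y(m-y)=\sigma^{-2}\sum_iV_i-D. \tag{4}
$$

Multiplying all data by $\lambda>0$ replaces $y(\tau)$ by $\lambda y(\tau+\log\lambda)$, with the same seed.

The unrestricted flow has marginals $p_t$, so its expected length is at most $\mathbb E\|X_1-X_0\|$. It therefore converges almost surely, with limit law $p$.

**Continuity in the data.** Under weak convergence of $p$, the predictors converge locally uniformly on $[0,1)\times\mathbb R^D$. By Grönwall's inequality, $x_t$ is continuous in $p$ for each seed and each $t<1$. By Fatou's lemma, $\mathbb P(x_t\in O)$ is lower semicontinuous in $p$ for open $O$.

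The penalty $\Delta$ is continuous in $p$. Indeed, each expected KL term is a difference of expected entropies of $m_k$ and $m_k^*$, so the integrand is continuous in $p$ at each $t$. The KL terms are uniformly bounded. Comparing $m_i$ with the estimator $X_{t,i}/t$ bounds the numerical terms by $\min\{C,\sigma^2\}/(2\nu_t)$, which is integrable.

**Traps.** A column that is constant under $p$ converges to that constant at rate $O(\sigma)$ and affects no posterior. We omit such columns when comparing distances.

Let $Q=\prod_lQ_l$ be a product of closed balls. It is a *trap* for a family of distributions if there is a common $\tau_*$ such that $m_l\in\operatorname{int}Q_l$ for all $l$, all $y\in Q$ and all $\tau\ge\tau_*$. A trajectory that is in $Q$ after time $\tau_*$ never leaves.

Rows whose squared distance from $y$ on $N(l)$ exceeds that of an atom of mass $\omega$ by at least $\gamma$ have total posterior mass at most $\omega^{-1}e^{-\gamma/2\sigma^2}$. We call them *dominated* for $l$ if $\gamma,\omega>0$ can be chosen uniformly over $Q$ and the family. The trap condition for $l$ holds when all other rows have $a_l$ in a fixed compact subset of $\operatorname{int}Q_l$. If those rows share one value $a_l$, then $y_l=a_l+O(\sigma)$ on trapped trajectories.

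Lower semicontinuity gives an *entry principle*. Suppose trajectories for some distribution converge to interior points of given traps with probability greater than $\alpha$. Then trajectories for all sufficiently close members of the family are eventually trapped with probability greater than $\alpha$.

### A.2 Proof of Theorem 1

**(a) implies (b).** Let $\tau_0$ and $\sigma_0$ correspond to $T$. By (3), we may assume $\sigma_0\le1/4$. Couple $y(\tau_0)$ optimally with $X\sim p$, and put

$$
d=\|y(\tau_0)-X\|,\qquad \varepsilon=\|d\|_{L^2}+\sigma_0\sqrt{\log(1/\sigma_0)}.
$$

Since $\|x_t-y\|_{L^2}\le C\sigma$, it suffices to prove

$$
\mathbb E\sup_{\tau\ge\tau_0}\|y(\tau)-X\|^2\le C\varepsilon^2. \tag{5}
$$

Let $H$ be the event that the closed $\sigma_0$-ball about $X$ has $p$-mass at least $\sigma_0^{D+2}$. Partitioning $\mathcal K$ into $C\sigma_0^{-D}$ cells of diameter at most $\sigma_0$ shows that $\mathbb P(H^c)\le C\sigma_0^2$. On $H$, let $\theta$ be the first time $\tau\ge\tau_0$ with $\|y-X\|\ge1/4$. On $H^c$, set $\theta=\tau_0$.

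*Categorical columns.* Let $\tau_0\le\tau<\theta$. The rows in the $\sigma_0$-ball about $X$ are within $1/2$ of $y$. A row that differs from $X$ in a categorical column of $N(i)$ has distance at least $\sqrt2-1/4$ from $y$ on $N(i)$. Hence, for every $i$,

$$
w_i\big(a_k\ne X_k\text{ for some categorical }k\in N(i)\big)\le\sigma_0^{-D-2}e^{-1/2\sigma^2}\le C\sigma^4. \tag{6}
$$

For categorical $k$, this gives $\|m_k-X_k\|+V_k\le C\sigma^4$. Equation (2) then gives $\|y_k-X_k\|\le d+C\sigma_0^4$ up to time $\theta$.

*A nearly conserved quantity.* Let $\rho_\tau$ be the density of $y(\tau)$, and put $J=\sigma^D\rho_\tau(y(\tau))$. This is the density of $x_t/(1-t)$ evaluated along the trajectory, so it starts at $t=0$ from the standard Gaussian density. By (4),

$$
(\log J)'=-\sigma^{-2}\sum_iV_i,\qquad\text{and hence}\qquad J\le1. \tag{7}
$$

The members of a numerical block $B$ share a context $N(B)$, a posterior $w_B$ and a normalizer $Z_B$. Differentiation along the trajectory gives

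$$
(\log Z_B)'=-\sigma^{-2}\sum_{l\in N(B)}\int\langle y_l-a_l,\,m_l-a_l\rangle\,w_B(da).
$$

Balance enters here. Every numerical $l\in N(B)$ belongs to $B$, so $m_l$ is the mean of $a_l$ under $w_B$, and the corresponding integral equals $V_l$. By (6), each categorical integral is $O(\sigma^4)$ before time $\theta$.

Set $Z=\prod_BZ_B$. Comparison with (7) gives $|(\log(Z/J))'|\le C\sigma^2$. Since $J(\tau_0)\le1$, we obtain

$$
Z(\tau)\ge C^{-1}Z(\tau_0)J(\tau),\qquad\tau_0\le\tau<\theta. \tag{8}
$$

*Numerical columns.* Jensen's inequality gives

$$
e^{\|m-y\|_B^2/2\sigma^2}\le\int e^{\|a-y\|_{N(B)}^2/2\sigma^2}w_B(da)=Z_B^{-1}.
$$

Multiplying over blocks and using (8), we find that before time $\theta$,

$$
\|y_{\mathrm{num}}'\|^2\le2\sigma^2\Big\{C+\log\frac1{Z(\tau_0)}+\log\frac1{J(\tau)}\Big\}.
$$

On $H$, each $Z_B(\tau_0)$ is at least $\sigma_0^{D+2}e^{-(d+\sigma_0)^2/2\sigma_0^2}$. Therefore $\mathbb E[\mathbf 1_H\log(1/Z(\tau_0))]\le C\varepsilon^2/\sigma_0^2$.

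The variable $\log(1/J)$ is nonnegative, and its expectation is the differential entropy of $y/\sigma$. By (3) and the Gaussian maximum-entropy bound, this is at most $C\log(1/\sigma)$. Minkowski's inequality now yields

$$
\Big\|\int_{\tau_0}^{\theta}\|y_{\mathrm{num}}'\|\,d\tau\Big\|_{L^2}\le C\int_{\tau_0}^\infty\sigma\Big\{\frac{\varepsilon}{\sigma_0}+\sqrt{\log(1/\sigma)}\Big\}d\tau\le C\varepsilon.
$$

*Removing the stopping time.* Combining the two column types, the supremum of $\|y-X\|$ between $\tau_0$ and $\theta$ has $L^2$ norm at most $C\varepsilon$. Markov's inequality and the bound on $\mathbb P(H^c)$ give $\mathbb P(\theta<\infty)\le C\varepsilon^2$. On that event, (3) gives $\|y-X\|\le\operatorname{diam}\mathcal K+\sigma_0\|z\|$ at all later times. This proves (5).

**(b) implies (c).** We first bound the error of the stopped flow under any mask, by the transport and interpolation method of Huang, Huang, and Lin (2024).

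Let $\xi=m-m^*$. Pinsker's inequality gives $\int_0^1\|\xi\|_{L^2(p_t)}^2dt\le2\Delta$. If $\Phi_t$ is the flow of (1), then differentiating $p_t(\Phi_tz)\det\nabla\Phi_t(z)$ in $t$ and integrating over $z$ gives

$$
\|\widehat p_T-p_T\|_{L^1}\le\int_0^T\frac{\|\operatorname{div}(p_t\xi)\|_{L^1}}{1-t}\,dt.
$$

We have $\mathbb E\|\nabla\log p_t(X_t)\|^2\le D(1-t)^{-2}$. For a component $f$ of $\xi$ and a coordinate derivative $\partial$, integration by parts against $p_t$ therefore gives

$$
\mathbb E(\partial f)^2=-\mathbb E\big[f\,(\partial^2f+\partial f\,\partial\log p_t)\big]\le C(1-t)^{-4}\|f\|_{L^2(p_t)}.
$$

Since $\xi$ is bounded, $\|\operatorname{div}(p_t\xi)\|_{L^1}\le C(1-t)^{-2}\|\xi\|_{L^2(p_t)}^{1/2}$. Hence $\|\widehat p_T-p_T\|_{L^1}\le C(1-T)^{-3}\Delta^{1/4}$.

Projection onto $\mathcal K$ moves each of these laws by at most $C(1-T)$ in $W_2$, and does not increase their total variation distance. Also $W_2(p_T,p)\le C(1-T)$. Thus

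$$
W_2(\widehat p_T,p)\le C\big\{(1-T)^{-3/2}\Delta^{1/8}+1-T\big\}.
$$

For $0<\Delta\le2^{-20}$, take $1-T=\Delta^{1/20}$ in (b) and absorb the logarithm into the exponent. For $\Delta=0$, let $T\to1$. For larger $\Delta$, use $\operatorname{Err}\le\operatorname{diam}\mathcal K$.

Finally, (c) implies (d), and (d) implies (a) by Proposition 1(i), whose proof does not use Theorem 1. ∎

### A.3 Three Lemmas on Finite Tables

In this subsection, constants may depend on the table and the seed.

**Lemma 1.** *For any mask and finite table, the seeds whose trajectories converge to an inconsistent point form a null set.*

*Proof.* Let $A(\tau)=\int_0^\tau\sigma^{-2}\sum_iV_i$. By (4), the map $y(0)\mapsto y(\tau)$ has Jacobian determinant $e^{A(\tau)-D\tau}$. It sends every ball containing $\mathcal K$ into itself. By Fatou's lemma, $\liminf_q\{A(q)-Dq\}<\infty$ along the integers for almost every seed. For such a seed, infinitely many integers $q$ satisfy

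$$
A(q+1)-A(q)\le D+1. \tag{9}
$$

The exponents in (2) have time derivatives $O(\sigma^{-2})$. Distinct values of a column are separated, so comparing two independent posterior draws gives $\int\|a_i-m_i\|dw_i\le CV_i$. Consequently $\|m_i'\|\le C\sigma^{-2}V_i$.

For the integers in (9), the functions $m(q+\cdot)$ therefore have uniformly bounded variation on $[0,1]$, while $V_i(q+\cdot)\to0$ in $L^1$. By Helly's theorem, along a subsequence the former converge pointwise and the latter tend to zero almost everywhere.

Suppose $y\to y^*$. Integrating $y'=m-y$ over subintervals shows that the limit of $m(q+\cdot)$ equals $y^*$ almost everywhere. There are thus times tending to infinity at which $m\to y^*$ and every $V_i\to0$. At these times, $w_i(a_i=y_i^*)\to1$. The rows that are not nearest to $y^*$ on $N(i)$ have vanishing posterior mass. Hence some nearest row has $a_i=y_i^*$. ∎

**Lemma 2.** *Let $p$ be a finite table, and suppose the columns of $B$ share the context $B\cup A$, where $A\cap B=\varnothing$. If a trajectory satisfies $y_A=y_A^*+O(\sigma)$, then $y_B=y_B^*+O(\sigma)$ for some $y_B^*$.*

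*Proof.* Write $u=y_B$ and define

$$
\beta_a=\tfrac12\|a_B\|^2+\tfrac12\|y_A^*-a_A\|^2,\qquad\varphi(v)=\max_a\{\langle v,a_B\rangle-\beta_a\},\qquad G(v)=\tfrac12\|v\|^2-\varphi(v).
$$

The common posterior is proportional to $\exp\{(\langle u,a_B\rangle-\beta_a+O(\sigma))/\sigma^2\}$. The posterior average of $\langle u,a_B\rangle-\beta_a$ is therefore at least $\varphi(u)-C\sigma$, which gives

$$
\varphi(v)\ge\varphi(u)+\langle m_B,v-u\rangle-C\sigma\qquad\text{for all }v. \tag{10}
$$

*Convergence.* Call $v$ critical if $v\in\partial\varphi(v)$, the convex hull of the maximizing vectors $a_B$. If two critical points have the same maximizing rows, their difference both belongs to and is orthogonal to the span of the differences of these vectors. There are thus finitely many critical points.

The path $u$ is bounded and Lipschitz on $[0,\infty)$. For any times $\tau_q\to\infty$, a subsequence of $u(\tau_q+\cdot)$ converges uniformly on $[0,1]$ to a curve $\zeta$, with weak convergence of derivatives. Passing to the limit in (10) gives $\zeta'+\zeta\in\partial\varphi(\zeta)$ almost everywhere. The convex chain rule gives $(G\circ\zeta)'=-\|\zeta'\|^2$. Thus $G\circ\zeta$ is nonincreasing, and $G(\zeta(1))<G(\zeta(0))$ unless $\zeta$ is a constant critical point.

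Suppose $G(u)$ has no limit. Choose $c<c'$ strictly between its lower and upper limits, with $c$ not a critical value. There are arbitrarily late intervals on which $G(u)$ passes from $c$ to $c'$ without falling below $c$. Form $\zeta$ from their left endpoints. Either $G\circ\zeta$ reaches $c'$, or $G(\zeta(1))\ge c=G(\zeta(0))$. Both are impossible.

Hence $G(u)$ converges, and every limit curve is a constant critical point. The limit set of $u$ is finite and connected, so $u$ converges.

*Rate.* Translate the columns in $B$ so that $u\to0$, and shift all $\beta_a$ so that $\varphi(0)=0$. Let $\mathcal C$ be the closed cone generated by the vectors $a_B$ with $\beta_a=0$. The other rows have posterior mass $O(e^{-c/\sigma^2})$ for some $c>0$. Variation of constants gives $\operatorname{dist}(u,\mathcal C)=O(\sigma)$.

Every nonzero $v\in\mathcal C$ has positive inner product with some generator. By compactness, $\varphi(v)\ge\kappa\|v\|$ on $\mathcal C$ for some $\kappa>0$. Taking $v=0$ in (10) now gives, for all large $\tau$,

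$$
\tfrac12(\|u\|^2)'=\langle m_B,u\rangle-\|u\|^2\ge\tfrac\kappa2\|u\|-C\sigma.
$$

If $\|u\|>2C\sigma/\kappa$ at such a time, then $\|u\|$ increases forever, because $\sigma$ decreases. This contradicts $u\to0$. ∎

The last lemma produces the initial mismatch. Let $j$ be numerical and let $k\notin N(j)$. For $0\le r<M$, put $v_r=r$ if $k$ is numerical, and let the $v_r$ be distinct one-hot vectors otherwise. For $0\le r,s<M$, let $o_{rs}$ have value $v_r$ in column $k$ and $hs$ in column $j$. Its other numerical entries are zero, and its other categorical entries are fixed. Let $p^h$ be uniform on the $M$ rows $o_{rr}$.

**Lemma 3.** *For all $r,s$, the flow for $p^h$ satisfies $\liminf_{h\downarrow0}\mathbb P(y\to o_{rs})\ge M^{-2}$.*

*Proof.* For $h>0$, column $j$ follows an unrestricted one-column flow. It converges almost surely to $h\,s(z_j)$, where $s(z_j)$ is uniform and, by scaling, does not depend on $h$. For $h=0$, column $k$ likewise converges to $v_{r(z_k)}$. The label $r(z_k)$ is uniform and independent of $z_j$.

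Let $Q^r$ be the product of the balls of radius $1/4$ about the entries of $o_{r0}$, and let $0\le h\le1/(8M)$. On $Q^r$, the row $o_{rr}$ has squared distance at most $1/16+9/64$. Every other row has squared distance at least $9/16$ in column $k$ alone, so it is dominated for $k$. All values of column $j$ lie in $[0,1/8]$. Thus $Q^r$ is a trap for this family, and $y_k\to v_r$ inside it.

Let $y^0$ be the trajectory for $h=0$. For each large $\tau$, continuity in the data and Fatou's lemma bound the stated lower limit from below by $\mathbb P(y^0(\tau)\in\operatorname{int}Q^r,\ s(z_j)=s)$. This tends to $M^{-2}$ as $\tau\to\infty$. ∎

### A.4 Proof of Proposition 1

There are distinct numerical columns $i,j$ with $j\in N(i)$ and $N(j)\ne N(i)$. If $N(i)\subset N(j)$, exchange their names. We may then choose $k\in N(i)\setminus N(j)$, possibly with $k=i$. Apply Lemma 3 with $M=2$. Since $\Delta(p^0)=0$, we can fix $h\in(0,1/16]$ such that

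$$
\Delta(p^h)<\delta,\qquad\mathbb P(y\to o_{01})>1/5.
$$

**The rare rows.** Let $e_l$ be the unit vector of a numerical column $l$. A *ramp row* has the form

$$
o_{01}+ue_i+ge_j,\qquad u\in[0,1/8],\quad g\in[h/8,h/4].
$$

Its *companion* is obtained by resetting column $j$ to $h$ and column $k$ to $v_1$. For a distribution $\mu$ of ramp rows, let $\bar\mu$ be the distribution of their companions, and set

$$
p=(1-2\eta)p^h+\eta\mu+\eta\bar\mu,\qquad0<\eta\le1/50.
$$

All numerical entries lie in $[0,1]$.

**A common trap.** Let $Q$ be centered at $o_{01}$, with radius $h/32$ in column $j$ and radius $1/4$ elsewhere. We check the nonconstant columns.

- For column $k$, the rows with value $v_1$ have squared distance at least $9/16$, while $o_{00}$ has squared distance at most $3/16$. The former are dominated. All remaining rows have value $v_0$ if $k\ne i$, and a value in $[0,1/8]$ if $k=i$.
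- If $i\ne k$, all values of column $i$ lie in $[0,1/8]$.
- For column $j$, pair $o_{00}$ with $o_{11}$ and each ramp row with its companion. Paired rows carry equal mass and agree on $N(j)\setminus\{j\}$, because $k\notin N(j)$. The first has $|a_j-h|\ge h/8$ and the second has $a_j=h$. Hence $w_j(a_j\ne h)\le e^{-h^2/256\sigma^2}$ on $Q$.

Thus $Q$ is a trap for the whole family. Inside it, every column other than $i$ converges to its value in $o_{01}$ at rate $O(\sigma)$.

As $\eta\to0$, we have $p\to p^h$ uniformly in $\mu$. By continuity of $\Delta$ and the entry principle, we can fix $\eta$ so that, for every $\mu$, the penalty is below $\delta$ and the trajectory is trapped with probability greater than $1/5$.

**Steering.** Fix $u^*\in[0,1/8]$. We claim that, for a weakly dense set of finitely supported $\mu$, almost every trapped trajectory has $y_i\to u^*$.

Start with any finitely supported $\mu$ whose smallest value of $g$ is some $g_0>h/8$. Such distributions are dense. Choose $0<d<\epsilon$ with

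$$
h^2/64+\epsilon/8+d^2<g_0^2.
$$

Mix in an arbitrarily small positive mass on each of the new ramp rows

$$
u\in(u^*+d\mathbb Z)\cap[0,1/8],\qquad g(u)^2=h^2/64+\epsilon|u-u^*|.
$$

By Lemmas 2 and 1, almost every trapped trajectory converges to a consistent point $o_{01}+ue_i$, where necessarily $u\in[0,1/8]$. Recall that $N(i)$ contains $i$, $j$ and $k$. On this context, some new row has distance less than $g_0$ from the limit, while every row that is not a new ramp row has distance at least $g_0$.

Consistency therefore makes $u$ a grid point whose ramp row is nearest, at squared distance $g(u)^2$. If $u\ne u^*$, the next grid row toward $u^*$ has squared distance

$$
g(u)^2-\epsilon d+d^2<g(u)^2,
$$

a contradiction. This proves the claim.

**Part (i).** Take $u^*=1/8$. Under $p$, column $i$ lies in $\{0,1\}$ with probability at least $1-2\eta$. Under the flow, it tends to $1/8$ with probability greater than $1/5$. Thus

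$$
\liminf_{t\to1}W_2(\widehat p_t,p)^2\ge\frac{1/5-2\eta}{64}\ge\frac1{400}.
$$

**Part (ii).** The distributions $\mu$ form a compact metrizable space. For rational $u\in[0,1/8]$ and an integer $q\ge1$, let $\mathcal U_{u,q}$ consist of those $\mu$ for which

$$
\mathbb P(|x_{t,i}-u|<1/q)>1/5\quad\text{for some }t\in(1-1/q,1).
$$

These sets are open by lower semicontinuity and dense by the claim. By Baire's theorem, some $\mu$ belongs to all of them. For this $\mu$, the portmanteau theorem would force a weak limit of $\widehat p_t$ to give mass at least $1/5$ to each of the infinitely many disjoint hyperplanes $\{x_i=u\}$. No such limit exists. ∎

### A.5 Proof of Theorem 2

**Part (i).** List the strongly connected components in topological order. The columns of a component $B$ share a context consisting of $B$ and earlier columns. Induction with Lemma 2 gives $y=x_*+O(\sigma)$, and hence $x_t=x_*+O(1-t)$. Lemma 1 gives almost sure consistency.

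**Part (ii).** We find a short feedback cycle in the mask, and then trap most trajectories in regions that contain no consistent point.

*A minimal obstruction.* We claim that, after relabeling, there are columns $1,\dots,\ell$ and a column $k$ such that, on $S=\{1,\dots,\ell\}\cup\{k\}$,

$$
N(1)\cap S=\{\ell,1,k\},\qquad N(c)\cap S=\{c-1,c\}\quad(2\le c\le\ell),
$$

where either $\ell=2$ and $k=3$, or $\ell\ge3$ and $k=1$.

If two columns see each other and have different contexts, they and a column seen by just one of them give the first case. Otherwise, group the columns by context. Since the mask is not ordered, the induced graph on these groups has a directed cycle of length at least two. Take a shortest such cycle, and from each group choose a column seen by the next group. Its length is at least three, because columns that see each other lie in one group. Minimality excludes chords. This gives the second case.

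In both cases $k\notin N(\ell)$. Apply Lemma 3 with $j=\ell$ and $M>\max\{1,1/\delta\}$. Fix $h\le1/(8M)$ so small that, with probability greater than $1-\delta$, the flow for $p^h$ converges to some $o_{rs}$ with $r\ne s$. We may ignore the bound $R$, since the final table can be rescaled.

*The table.* Put

$$
b=\sum_{c=1}^\ell(\ell+1-c)e_c,\qquad f=\sum_{c=2}^\ell e_c,\qquad L=3\ell^2,
$$

and let $g>0$ be sufficiently small in terms of $h$ and $\ell$. The table has two kinds of rows:

- *copy rows* $o_{rr}$ and $o_{rr}+gb$, for every $r$;
- *switch rows* $o_{rs}+g(\ell e_1-Lf)$ and $o_{rs}+g(L+1)f$, for every $r\ne s$.

We call $o_{rr}$ or $o_{rs}$ the *anchor* of the row. Let $p=(1-\eta)p^h+\eta U$, where $U$ is uniform on all these rows and $0<\eta\le1/2$.

*The traps.* For $r\ne s$, let $Q^{rs}$ be the cube $\|y-o_{rs}\|_\infty\le g(\ell+1)$.

For $2\le c\le\ell$, the context of $c$ omits $\ell$ or $k$. One of $o_{rr}$ and $o_{ss}$ therefore agrees with $o_{rs}$ on that context, and its distance from any $y\in Q^{rs}$ on that context is less than $2g(\ell+1)$. Rows whose anchors disagree with $o_{rs}$ there have distance at least $h-O(g)$. The remaining switch rows have distance at least $g(L-\ell-1)>2g(\ell+1)$. All these rows are dominated. On the context, the undominated rows restrict to exactly two points, those of $o_{rs}$ and $o_{rs}+gb$.

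Columns $1$ and $k$ both see $k$. For them, $o_{rr}$ has distance at most $1/4$, while rows whose anchors have first label different from $r$ have distance at least $3/4$. The latter are dominated.

In each column, every undominated row thus has a value within $g\ell$ of the center. Hence each $Q^{rs}$ is a trap, uniformly in $\eta$. By the entry principle, for small $\eta$ the trajectory is trapped in one of these cubes with probability greater than $1-\delta$.

*Absence of consistent points.* Suppose $o_{rs}+gu\in Q^{rs}$ is consistent. Column $1$ sees both $k$ and $\ell$, so its nearest rows are among the two switch rows anchored at $o_{rs}$. Together with the preceding analysis, this gives $u_c\in\{0,b_c\}$ for all $1\le c\le\ell$.

Since $b_{c-1}>b_c$, the nearer copy row for column $c\ge2$ is the one that matches $u_{c-1}$. Consistency therefore forces $(u_1,\dots,u_\ell)$ to equal either $0$ or $(b_1,\dots,b_\ell)$.

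In the coordinates $(u_1,u_\ell)$, the two switch rows are $(\ell,-L)$ and $(0,L+1)$. Because $\ell^2+L^2<(L+1)^2$, the point $(0,0)$ is nearer to the first, and the point $(\ell,1)$ is nearer to the second. In both cases the nearest row disagrees with $u_1$, which contradicts consistency.

By Lemma 1, almost no trapped trajectory converges. ∎

## B Related Work

**Restricted Contexts.** The penalty and the question of converting it into generation error come from Cha et al. (2026). Gottwald et al. (2025) bound the error of early-stopped stochastic samplers with localized scores. For finite data, (1) is the local score machine of Kamb and Ganguli (2025) in another parameterization. Their Theorem 4.1 derives local consistency on the assumption that a trajectory and its derivative have limits. Lemma 1 needs only the first assumption, for almost every seed, and Theorem 2 determines which masks guarantee it.

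**Terminal Convergence.** Wan et al. (2025) and Biccari et al. (2026) establish endpoint convergence for unrestricted flows, and Liu and Zuazua (2026) treat signed combinations of exact scores. These fields are gradients, whereas a masked field generally is not. The convergence step in Lemma 2 uses limits of translated paths, as in Benaïm, Hofbauer, and Sorin (2005), and the same finiteness argument for critical points as Liu and Zuazua. Its rate, which also covers ties, allows the induction over components. Li et al. (2026) obtain convergence to token embeddings under a Lipschitz condition on learned log-weights. They also construct an asymptotically accurate predictor whose flow fails to reach the embeddings. In our counterexamples, each predictor is Bayes optimal for its context and only the data are constructed.

**Analytical Tools.** The Jensen bound on $\|m-y\|_B$ in Appendix A.2 is a standard empirical Bayes inequality (Jiang and Zhang 2009). The stopped estimate in the same section adapts Huang, Huang, and Lin (2024), and we do not claim it as new. The copy and switch rows implement a negative feedback loop of the kind studied by Glass and Pasternack (1978).
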